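# Open Category Detection with Optimal PAC Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed classifier may receive "aliens", inputs from categories on which it was never trained. Liu et al. (2018) showed how to threshold an anomaly score so that a prescribed share of the aliens is caught, up to an error $\epsilon$ and with confidence $1-\delta$. They use a clean sample and an unlabeled sample with alien fraction $\alpha$, each of size of order $\ln(1/\delta)/(\alpha^2\epsilon^2)$. We determine the optimal sample sizes. Suppose the detector can reach the prescribed share at false positive rate $\beta$. Then order $(\alpha+\beta)\ln(1/\delta)/(\alpha^2\epsilon^2)$ unlabeled points and $(\beta+\alpha\epsilon)\ln(1/\delta)/(\alpha^2\epsilon^2)$ clean points are necessary and sufficient to guarantee detection while keeping the false positive rate at most $\beta$. For good detectors, the dependence on $1/\alpha$ falls from quadratic to linear. Our algorithm does not know $\beta$, and its leading constant is optimal as $\epsilon,\delta\to0$. If $\epsilon$ is not specified either, the exact first-order price is an additional $\ln\ln(1/\alpha)$ next to $\ln(1/\delta)$.

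## 1. Introduction

A classifier can only answer with the categories it has been shown. Consider a laboratory system that sorts cells into known types. A rare unknown type will be filed under a familiar one unless something raises an alarm. The laboratory wants an assurance that most such aliens are flagged. It also wants few false alarms, because a technician must inspect each one.

Liu et al. (2018) gave an assurance of this kind. They take $n$ clean points and $n$ unlabeled points with alien fraction $\alpha$, and estimate the $q$-quantile of the alien anomaly scores. Their main theorem states that this threshold detects a fraction $1-q-\epsilon$ of the aliens with probability $1-\delta$ if

$$n>\frac12\ln\frac{2}{1-\sqrt{1-\delta}}\left(\frac{2-\alpha}{\alpha\epsilon}\right)^2. \tag{1}$$

For rare aliens, (1) asks for tens of millions of points. It asks the same of an excellent detector as of a useless one, and it does not bound the false alarms.

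*How much data does the guarantee really need?* We answer this question with matching upper and lower bounds. The answer depends on the false positive rate $\beta$ that the detector would have at the ideal threshold. We first show that the original algorithm needs only a fraction $O(\alpha+\beta)$ of the data in (1). We then give an algorithm that does not know $\beta$, keeps the detection guarantee at every sample size, and attains false positive rate $\beta$ at the smaller sample size. It remains valid when only an upper bound on $\alpha$ is known, without the admissibility assumption of the earlier work.

The key idea is to work in the upper tail of the scores. Few points lie above a good threshold, so the counts there have small variance. Our algorithm certifies such a threshold directly and never has to certify the noisier thresholds below it.

We prove optimality in three senses. The sample sizes are optimal up to absolute factors, and the leading constant is optimal at high confidence and small $\epsilon$. A version that does not take $\epsilon$ as input pays an iterated logarithm, which no algorithm can avoid. Finally, a refinement comes arbitrarily close to the best asymptotic constant at each fixed confidence level.

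## 2. Related Work

The setting and bound (1) are due to Liu et al. (2018). The journal version (Liu et al., 2022) also treats the division of a sampling budget between the two datasets and compares estimators of $\alpha$. Blanchard et al. (2010) had earlier reduced novelty detection with these two datasets to Neyman–Pearson classification, with the constraint placed on false alarms. Inverting a mixture identity is also the basis of Patra and Sen (2016) and of calibration under label noise (Yao et al., 2021; Sesia et al., 2023).

The closest recent work is by Oliveira and Saporito (2026), who calibrate from bags with known class proportions. Our setting is their i.i.d. model with two bags. They scan thresholds from the safe end and stop at the first one they cannot certify. This is valid at every sample size. With $n$ mixture points and $k$ clean points, their Hoeffding slack for one class is
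$$\alpha^{-1}\sqrt{\tfrac12\big(1/n+(1-\alpha)^2/k\big)\ln(1/\delta)}.$$
They also give a variance-adaptive slack for a model in which the realized class counts are known. In both versions, any grid point in the bulk of the nominal scores must be certified first, and there the slack has order at least $1/(\alpha\sqrt n)$. Their lower bound is a worst case for estimation at a fixed threshold, and they note that it does not bound the quality of a valid threshold rule. To our knowledge, the optimal dependence on $\beta$, the lower bounds for valid rules, and the price of adaptation are new.

Our tools come from several sources. Local forms of the inequality of Massart (1990) were developed by Maillard (2021), Bartl and Mendelson (2023), and Reeve (2024), and we use Reeve's. Combining two independent one-sided bounds by convolution goes back to Birnbaum and McCarty (1958). The scan in Algorithm 3 is fixed-sequence testing, as in Angelopoulos et al. (2021) and Oliveira and Saporito (2026). It handles a nuisance parameter by the device of Berger and Boos (1994). Iterated-logarithm costs of adaptation, and the truncated second moment method for proving them, are familiar from nonparametric testing (Spokoiny, 1996; Ingster and Suslina, 2003).

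## 3. Problem Setup

An anomaly detector is fixed independently of the data below. Its scores have law $D_0$ on nominal points and $D_a$ on aliens, with CDFs $F_0$ and $F_a$. We call this pair an *instance*. Atoms are allowed unless the instance is called continuous.

Let $\alpha\in(0,1)$ and $\bar\alpha=1-\alpha$. We observe a clean set $S_0$ of $k$ i.i.d. scores from $D_0$, and an independent mixture set $S_m$ of $n$ i.i.d. scores from $D_m=\bar\alpha D_0+\alpha D_a$. We write $T_0=1-F_0$ and $T_m=1-F_m$ for the tails. Hats denote empirical versions.

A *rule* is a possibly randomized map from the data to a threshold $\tau\in[-\infty,\infty]$. It raises an alarm on scores at least $\tau$. Its *alien detection rate* is $D_a[\tau,\infty)$ and its *false positive rate* (FPR) is $D_0[\tau,\infty)$. Fix $\eta,\delta\in(0,1)$. A rule is **safe** if, on every instance, its detection rate is at least $1-\eta$ with probability at least $1-\delta$.

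The rule that always raises an alarm is safe, so rules must be compared by their FPR. For $\epsilon>0$ and $\beta\in[0,1]$, an instance has **margin $\epsilon$ at rate $\beta$** if some real $t$ satisfies
$$F_a(t)\le\eta-\epsilon\qquad\text{and}\qquad T_0(t)\le\beta .$$
On such an instance we want an FPR of at most $\beta$, with probability at least $1-\delta'$. We write $q=\eta-\epsilon$.

Our bounds use the following notation. Let $\mu=\alpha(1-\eta)$. Let $g(s)=s(1-s)$ for $0\le s\le\frac12$ and $g(s)=\frac14$ for $s>\frac12$. Define
$$V_m(z)=\frac{g(\mu+z)}{n},\qquad V_0(z)=\frac{\bar\alpha^2g(z/\bar\alpha)}{k},\qquad V=V_m+V_0,\qquad z^*=\bar\alpha\beta+\alpha\epsilon .$$
Then
$$V(z^*)\le\frac{\alpha+\beta}{n}+\frac{\beta+\alpha\epsilon}{k}. \tag{2}$$
The two sides of (2) are within a factor of 8 when $\alpha$, $\eta$ and $\mu+z^*$ are at most $\frac12$.

Finally, let $c_\delta^2$ be the upper $\delta$-quantile of the $\chi^2_4$ law, so that $(1+c_\delta^2/2)e^{-c_\delta^2/2}=\delta$. We have $c_\delta^2\le4\ln(2/\delta)$, and $c_\delta^2\sim2\ln(1/\delta)$ as $\delta\to0$.

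## 4. Algorithms for Open Category Detection

We begin with the method of Liu et al. (2018), keeping its convention of a strict inequality for alarms.

> **Algorithm 1.**
> 1. Compute $\hat F_a=(\hat F_m-\bar\alpha\hat F_0)/\alpha$.
> 2. Let $\hat\tau_q$ be the largest observed score with $\hat F_a\le q$, or $-\infty$ if there is none.
> 3. Raise an alarm on scores greater than $\hat\tau_q$.

The statistic
$$\hat\Delta(t)=\hat T_m(t)-\bar\alpha\hat T_0(t)-\mu$$
has mean $\alpha(\eta-F_a(t))$, and the test in step 2 is $\hat\Delta(t)\ge\alpha\epsilon$. Our second algorithm also checks that few clean points lie above $t$. This check justifies a smaller allowance for noise.

> **Algorithm 2.** Input: a finite set $\mathcal Z\subset(0,1]$ of levels.
> 1. For $z\in\mathcal Z$, put $x(z)=c_{\delta/|\mathcal Z|}\sqrt{V(z)}$.
> 2. Call $t\in\mathbb R$ *certified* if some $z\in\mathcal Z$ satisfies
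> $$\hat\Delta(t)\ge x(z)\qquad\text{and}\qquad\bar\alpha\hat T_0(t)+x(z)\le z .$$
> 3. Output the supremum $\hat\tau$ of the certified points, or $-\infty$ if there are none.

The empirical tails change only at observed scores, so one sort and one pass per level suffice.

The third algorithm raises this threshold further by testing one point at a time.

> **Algorithm 3.** Input: levels $\mathcal Z$ and $\gamma\in(0,1)$.
> 1. Obtain $\hat\tau$ from Algorithm 2 with $\gamma\delta/2$ in place of $\delta$.
> 2. For $u\in[0,1]$, let $\Delta_u=\mathrm{Bin}(n,\mu+\bar\alpha u)/n-\bar\alpha\,\mathrm{Bin}(k,u)/k-\mu$, with independent binomials. Let $\kappa(u)$ be the least number with $P(\Delta_u>\kappa(u))\le(1-\gamma)\delta$.
> 3. Put $h=\sqrt{\ln(4/(\gamma\delta))/(2k)}$. Say that $t$ *passes* if $\hat\Delta(t)>\sup\{\kappa(u):|u-\hat T_0(t)|\le h\}$.
> 4. Output the infimum of the real $t\ge\hat\tau$ that do not pass.

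## 5. Finite Sample Guarantees

Our first result strengthens the guarantee for the original algorithm. All proofs are given in the appendices.

**Theorem 1.** *Let $q\ge0$, $\epsilon>0$ and $\eta=q+\epsilon<1$.*

*(a) Suppose some $t$ has $F_a(t)\le\eta$ and $T_0(t)\le\beta$, which always holds for $\beta=1$. Algorithm 1 has detection rate at least $1-\eta$ with probability at least $1-\delta$ if*
$$\alpha\epsilon\ \ge\ \min\left\{c_\delta\sqrt{V(z^*)},\ \ \sqrt{2\ln\tfrac1{1-\sqrt{1-\delta}}}\Big(\sqrt{V_m(z^*)}+\sqrt{V_0(z^*)}\Big)\right\}.$$

*(b) Fix $q$ and $\epsilon$. Let $k=n$, $\alpha\to0$ and $n\alpha^2\epsilon^2\to c\in(0,\infty)$. The supremum over instances of the probability that Algorithm 1 has detection rate below $1-\eta$ tends to $e^{-c}$. The same holds over continuous instances.*

Since $g\le\frac14$, condition (1) implies the condition in (a). Part (a) therefore contains the earlier theorem. By (2), it lowers the required $n$ by a factor of order $1/(\alpha+\beta)$.

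For example, take $\alpha=0.01$ and $q=\epsilon=\delta=0.05$. Take $\beta=0.014$, the oracle rate that Liu et al. (2018) report on their synthetic data. Condition (1) requires about $3.46\times10^7$ points in each set, while Theorem 1 requires about $1.40\times10^6$. Part (b) shows that the exact worst-case requirement for rare aliens is $(1+o(1))\ln(1/\delta)/(\alpha\epsilon)^2$. At $\delta=0.05$ the coefficient is $3.00$, against $8.74$ in (1).

To rely on Theorem 1(a), a user must trust a value of $\beta$. Our main theorem removes that need and also controls the false alarms.

**Theorem 2.** *(a) Algorithm 2 is safe for all $n$, $k$ and $\mathcal Z$.*

*(b) On an instance with margin $\epsilon$ at rate $\beta$, its FPR is at most $\beta$ with probability at least $1-\delta'$ in each of the following cases.*

*(i) ($\epsilon$ given.) The set $\mathcal Z$ consists of the largest $z\in(0,1]$ with $(c_\delta+c_{\delta'})\sqrt{V(z)}\le\alpha\epsilon$, if there is one, and*
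$$\alpha\epsilon\ge(c_\delta+c_{\delta'})\sqrt{V(z^*)}. \tag{3}$$

*(ii) ($\epsilon$ not given.) We have $\eta\le\frac12$ and $k\ge n$, the levels are $\mathcal Z=\{\alpha(r^j-1):1\le j\le K\}$ with $r=(1+1/\alpha)^{1/K}$, and*
$$\alpha\epsilon\ge(c_{\delta/K}+c_{\delta'})\sqrt{(4r-3)V(z^*)}. \tag{4}$$

Neither choice of levels uses $\beta$. For $\delta'=\delta$, condition (3) holds once
$$n\ge32\,\frac{\alpha+\beta}{\alpha^2\epsilon^2}\ln\frac2\delta\qquad\text{and}\qquad k\ge32\,\frac{\beta+\alpha\epsilon}{\alpha^2\epsilon^2}\ln\frac2\delta. \tag{5}$$
When $\beta=O(\alpha)$, the mixture set needs only $O(\epsilon^{-2}\ln(2/\delta))$ aliens in expectation, however rare they are.

In case (ii), put
$$\Lambda=\ln\frac{\ln(e/\alpha)}{\delta},\qquad K=\lceil\Lambda\ln(1+1/\alpha)\rceil .$$
Then $r\le e^{1/\Lambda}$ and $\ln(K/\delta)=\Lambda+O(\ln\Lambda)$ as $\Lambda\to\infty$. For fixed $\delta'$, condition (4) becomes
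$$\alpha^2\epsilon^2\ge(2+o(1))\,\Lambda\,V(z^*). \tag{6}$$

Suppose now that we know only an upper bound $\alpha'\in[\alpha,1)$. Liu et al. (2018) handle this case for *admissible* detectors, meaning that $F_0\ge F_m$ everywhere. Capping the levels makes this assumption unnecessary.

**Corollary 1.** *Run Algorithm 2 with $\alpha'$ in place of $\alpha$, and replace each level $z$ by $\min\{z,(1-\alpha')(1-\eta)\}$. This rule is safe for every true fraction $\alpha\le\alpha'$.*

*Moreover, suppose $F_a(t)\le\eta-\epsilon$ and $T_0(t)=\beta$, and define $\epsilon'$ by*
$$\alpha'\epsilon'=\alpha\epsilon-(\alpha'-\alpha)(1-\eta-\beta).$$
*If $0<\alpha'\epsilon'\le(1-\alpha')(1-\eta-\beta)$, then Theorem 2(b) holds with $(\alpha',\epsilon')$ in place of $(\alpha,\epsilon)$.*

An overestimate of order $\alpha\epsilon$ can thus consume the whole margin. This is consistent with the strong sensitivity to $\alpha'$ in the experiments of Liu et al. (2018).

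## 6. Optimality

We ask three questions. Q1: can a safe rule succeed with less data than (3)? Q2: is the iterated logarithm in (6) necessary? Q3: what is the best constant when $\delta$ is not small? The lower bounds below use safety only on continuous instances.

For Q1, define the *two-block instance*. Both laws are uniform within each of $[0,1]$ and $(1,2]$, and have no other mass. The upper block has nominal mass $\beta$ and alien mass $1-q$. This instance has margin $\epsilon$ at rate $\beta$.

**Theorem 3.** *Let $0<\epsilon\le\eta\le\frac12$, let $\delta,\delta'\le\frac12$, and suppose $p:=\mu+z^*\le\frac12$. Suppose a safe rule has FPR at most $\beta$ with probability at least $1-\delta'$ on the two-block instance.*

*(a) We have $\alpha^2\epsilon^2\ge\frac16V(z^*)\ln\frac1{4\delta}$.*

*(b) If $k\ge n$ and $\epsilon\le\frac16$, then*
$$\alpha\epsilon\ge(1-6\epsilon)\left(\sqrt{2\ln(1/\delta)}+\sqrt{2\ln(1/\delta')}-4\right)\sqrt{V(z^*)}.$$

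*In (b), the two-block instance may be replaced by any continuous instance with a point $t$ such that $F_a(t)=q$, $T_0(t)=\beta<T_0(t')$ for all $t'<t$, and $D_a\ge(4\epsilon/p)D_m$ as measures on $(t,\infty)$.*

The rule here may be tailored to the instance. By (a), both sample sizes in (5) are necessary up to absolute factors when $\alpha\le\frac12$ and $\delta\le\frac18$. By (b), the constant in (3) is sharp as $\epsilon,\delta\to0$, uniformly in $\alpha$, $\beta$ and $\delta'$.

The last hypothesis of the theorem is mild. If $dD_a/dD_m$ is nondecreasing in the score, it is at least $q$ above $t$, so $\epsilon\le pq/4$ suffices.

To answer Q2, we show that the constant 2 in (6) is also sharp, even for fixed $\delta$.

**Theorem 4.** *Fix $\eta\in(0,\frac12]$ and $\gamma\in(0,1)$. There is $\alpha_0>0$ such that the following holds for all $\alpha\le\alpha_0$, $\delta\le\frac12$ and $k=n\ge\Lambda\alpha^{-1-\gamma}$. For every safe rule there is an instance with some margin $\epsilon$ at some rate $\beta\le\sqrt\alpha$ such that*
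$$\alpha^2\epsilon^2\ge2(1-\gamma)\Lambda V(z^*)\qquad\text{and yet}\qquad P\big(\mathrm{FPR}<\tfrac13\big)\le\delta+\gamma .$$

For Q3, fix $\alpha$, $\eta$, $\delta$ and a continuous instance. Let $t_\epsilon$ be the largest $t$ with $F_a(t)=\eta-\epsilon$, and let $t_0$ be the smallest $t$ with $F_a(t)=\eta$. Put
$$v(u)=(\mu+\bar\alpha u)(1-\mu-\bar\alpha u)+\bar\alpha^2u(1-u),\qquad v_0=v(T_0(t_0)).$$
Let $\Phi$ be the standard normal CDF.

**Theorem 5.** *Algorithm 3 is safe for all $n$ and $k$. Fix $\gamma$, and let $k=n\to\infty$ with $\alpha\epsilon\sqrt{n/v_0}\to\rho\in(0,\infty)$. Then Algorithm 3 satisfies*
$$\liminf P\big(\mathrm{FPR}\le T_0(t_\epsilon)\big)\ge\Phi\big(\rho+\Phi^{-1}((1-\gamma)\delta)\big).$$
*Conversely, suppose that for some $t_1<t_0$ and $b>0$, the CDF $F_0$ is strictly increasing on $[t_1,t_0]$ and $D_a\ge bD_m$ on $(t_1,\infty)$. Then every sequence of safe rules satisfies*
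$$\limsup P\big(\mathrm{FPR}\le T_0(t_\epsilon)\big)\le\Phi\big(\rho+\Phi^{-1}(\delta)\big).$$

For $\delta<\frac12$, the optimal slack is therefore $\Phi^{-1}(1-\delta)\sqrt{v_0/n}/\alpha$, and Algorithm 3 approaches it as $\gamma\to0$. This is smaller than the Hoeffding slack of Section 2 on every instance. Algorithm 3 never lowers the threshold from its first step. It therefore keeps the finite sample FPR guarantees of Theorem 2, with $\gamma\delta/2$ in place of $\delta$.

## 7. Summary

The data needed for open category detection are governed by the variance $V(z^*)$ near the ideal threshold. A detector whose false positive rate is comparable to $\alpha$ needs a sample that is linear in $1/\alpha$, and this gain is available without knowing the detector's quality in advance.

The orders of magnitude match in finite samples under the hypotheses of Theorem 3. The leading constants match only in the limits stated. We have treated the detector as fixed, and an upper bound on $\alpha$ is still required. A natural next problem is to find the optimal sample sizes when the detector is learned from the same data.

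## A. Two Lemmas

Consider an i.i.d. sample of size $N$ with tail $T$ and empirical tail $\hat T$. For $s>0$, define
$$Z^+(s)=\sup_t\big[\min\{\hat T(t),s\}-T(t)\big],\qquad Z^-(s)=\sup_t\big[\min\{T(t),s\}-\hat T(t)\big].$$
Both are nonnegative, as we see by letting $t\to\infty$.

**Lemma 1.** *For $d>0$, $P(Z^\pm(s)>d)\le\exp(-Nd^2/(2g(s)))$.*

*Proof.* Let $G$ be the empirical CDF of i.i.d. uniform variables $U_1,\dots,U_N$, and let $\mathrm{kl}$ be the Bernoulli relative entropy. We use the following form of Theorem 1 of Reeve (2024). For a nondegenerate closed interval $I\subset[0,1-d]$,
$$P(\exists u\in I:G(u)-u>d)\le e^{-NE},\qquad E=\min_{u\in I}\mathrm{kl}(u+d,u). \tag{7}$$

For completeness, we derive (7) from Reeve's martingale. A minimizer $u_0$ lies in $(0,1-d)$, because the function is infinite at $0$ and has slope $+\infty$ at $1-d$. Put $\lambda=d/(1-u_0-d)$ and
$$\Psi(y,u)=y\ln(1+\lambda/u)-\ln(1+\lambda)=\mathrm{kl}(y,u)-\mathrm{kl}\Big(y,\frac{u+\lambda}{1+\lambda}\Big).$$
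The functions $\Psi(u+d,u)$ and $\mathrm{kl}(u+d,u)$ have the same value and derivative at $u_0$. The function
$$\psi(u)=\frac{\Psi(u+d,u)-E}{\ln(1+\lambda/u)}=u+d-\frac{E+\ln(1+\lambda)}{\ln(1+\lambda/u)}$$
is convex, since $\lambda/\ln(1+\lambda/u)=\int_0^1u^{1-y}(u+\lambda)^y\,dy$ is concave. Also $\psi(u_0)=0$, and $\psi'(u_0)(u-u_0)\ge0$ on $I$ by the optimality of $u_0$. Hence $\Psi(u+d,u)\ge E$ on $I\setminus\{0\}$. Finally,
$$e^{N\Psi(G(u),u)}=\prod_i\frac{1+\lambda\mathbf 1\{U_i\le u\}/u}{1+\lambda}$$
is a mean-one martingale as $u$ decreases. Doob's inequality gives (7).

To prove the lemma, we may assume $d<s\le1$. By the quantile transform, $\hat T(t)=G(T(t)-)$ for all $t$. If $Z^+(s)>d$, then $G(u)-u>d$ for some $u\in[0,s-d]$. If $Z^-(s)>d$, then $u-G(u-)>d$ for some $u\in[d,s]$. The latter is the event in (7) for the sample $1-U_i$ and $I=[1-s,1-d]$. On both intervals,
$$\mathrm{kl}(u+d,u)=\int_u^{u+d}\frac{u+d-w}{w(1-w)}\,dw\ge\frac{d^2}{2g(s)}.\qquad\square$$

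Fix $z>0$. With subscripts indicating the sample, put
$$X=Z_m^+(\mu+z),\quad Y=\bar\alpha Z_0^-(z/\bar\alpha),\quad X'=Z_m^-(\mu+z),\quad Y'=\bar\alpha Z_0^+(z/\bar\alpha).$$
Let $R_1,R_2$ be independent with $P(R_i>d)=e^{-d^2/2}$ for $d\ge0$. By Lemma 1 and independence, each of $X+Y$ and $X'+Y'$ is stochastically dominated by
$$\sqrt{V_m(z)}\,R_1+\sqrt{V_0(z)}\,R_2\le\sqrt{V(z)(R_1^2+R_2^2)}.$$
Since $R_1^2+R_2^2$ has the $\chi_4^2$ law, for every $\zeta\in(0,1)$,
$$P\big(X+Y\ge c_\zeta\sqrt{V(z)}\big)\le\zeta,\qquad P\big(X'+Y'\ge c_\zeta\sqrt{V(z)}\big)\le\zeta. \tag{8}$$

**Lemma 2.** *Let $x>0$. Suppose some $t$ with $F_a(t)>\eta$ satisfies*
$$\bar\alpha\min\{T_0(t),\hat T_0(t)\}+x\le\min\{z,\hat T_m(t)-\mu\}.$$
*Then $X+Y\ge x$.*

*Proof.* Let $w=\min\{T_0(t),\hat T_0(t)\}$. By the definition of $Y$ and since $Y\ge0$,
$$\min\{\bar\alpha T_0(t),z\}\le\bar\alpha w+Y.$$
If $\bar\alpha T_0(t)>z$, this gives $z\le z-x+Y$, so $Y\ge x$.

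Otherwise $\bar\alpha T_0(t)\le\bar\alpha w+Y$. Since $F_a(t)>\eta$, we have
$$T_m(t)\le\mu+\bar\alpha T_0(t). \tag{9}$$
Therefore
$$\mu+\bar\alpha w+x\le\min\{\mu+z,\hat T_m(t)\}\le T_m(t)+X\le\mu+\bar\alpha w+Y+X.\qquad\square$$

## B. Proof for Theorem 1

(a) Suppose $F_a(\hat\tau_q)>\eta$. Then $\hat\tau_q>t$, so $\bar\alpha T_0(\hat\tau_q)+\alpha\epsilon\le z^*$. Also $\hat\Delta(\hat\tau_q)\ge\alpha\epsilon$. Lemma 2 with $z=z^*$ and $x=\alpha\epsilon$ gives $X+Y\ge\alpha\epsilon$.

If $\alpha\epsilon$ is at least the first term of the minimum, this event has probability at most $\delta$ by (8). For the second term, let $C^2=2\ln(1/(1-\sqrt{1-\delta}))$. The events $X<C\sqrt{V_m(z^*)}$ and $Y<C\sqrt{V_0(z^*)}$ are independent, and each has probability at least $\sqrt{1-\delta}$ by Lemma 1. Together they give $X+Y<\alpha\epsilon$.

(b) Let $G_m$ and $G_0$ be the left-continuous empirical CDFs of the uniform variables behind the two samples. Define
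$$\xi_n(u)=\sqrt n\,\big[G_m(\mu+\bar\alpha u)-\mu-\bar\alpha u\big]-\bar\alpha\sqrt n\,\big[G_0(u)-u\big].$$
By (9), a failure on any instance implies $\sup_{u\in[0,1]}\xi_n(u)\ge\sqrt n\,\alpha\epsilon$. Since $|\mu+\bar\alpha u-u|\le\alpha\to0$, Donsker's theorem gives $\xi_n\Rightarrow\sqrt2B$ for a Brownian bridge $B$. The upper bound follows from $P(\sqrt2\sup B\ge\sqrt c)=e^{-c}$.

For the lower bound, let $D_0$ be uniform on $[0,1]$. Let $D_a$ spread mass $\eta+1/n$ uniformly on $[-1,0]$ and the rest on $[1,2]$. The algorithm fails whenever an observed score $t\in[0,1]$ has $\hat\Delta(t)\ge\alpha\epsilon$. On this interval $\hat\Delta$ has mean $-\alpha/n$, and $\sqrt n\hat\Delta\Rightarrow\sqrt2B$ as before. The observed scores become dense in $[0,1]$ and $B$ is continuous. The probability of this event therefore tends to $e^{-c}$. $\square$

## C. Proof for Theorem 2

(a) If a point with $F_a(t)>\eta$ is certified at level $z$, Lemma 2 gives $X+Y\ge x(z)$. By (8), this has probability at most $\delta/|\mathcal Z|$. So with probability at least $1-\delta$, every certified $t$ has $F_a(t)\le\eta$. The fraction of aliens missed is then $F_a(\hat\tau-)\le\eta$.

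(b) We first show that it suffices to have a level $z\in\mathcal Z$ with
$$z\ge z^*\qquad\text{and}\qquad x(z)+c_{\delta'}\sqrt{V(z)}\le\alpha\epsilon. \tag{10}$$
Let $t$ witness the margin, and write $x=x(z)$. By (8), with probability at least $1-\delta'$ we have $X'+Y'<\alpha\epsilon-x$. On this event,
$$\min\{\bar\alpha\hat T_0(t),z\}\le\bar\alpha T_0(t)+Y'<z^*-x\le z-x .$$
The minimum must then equal $\bar\alpha\hat T_0(t)$. This gives the second certification condition, and also $\bar\alpha\hat T_0(t)\le\bar\alpha T_0(t)+Y'$.

Both $T_m(t)$ and $\mu+z$ are at least $\mu+\bar\alpha T_0(t)+\alpha\epsilon$. Hence $\hat T_m(t)\ge\mu+\bar\alpha T_0(t)+\alpha\epsilon-X'$, and
$$\hat\Delta(t)\ge\alpha\epsilon-X'-Y'>x .$$
Thus $t$ is certified. The empirical tails are constant on a right neighborhood of $t$, so $\hat\tau>t$. The FPR is therefore at most $T_0(t)\le\beta$.

In case (i), condition (3) and $z^*\le1$ show that the chosen level exists and satisfies (10).

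In case (ii), the top level is $1$. Let $z$ be the smallest level with $z\ge z^*$. Then $z\le rz^*+(r-1)\alpha$. The function $g$ is concave and nondecreasing, with $g(0)=0$ and slope at most 1. Since $\alpha\le2\mu$, we have $\mu+z\le(2r-1)(\mu+z^*)$, and so
$$V_m(z)\le(2r-1)V_m(z^*).$$
Next, $\alpha\bar\alpha\le2g(\alpha/2)\le2g(\mu+z^*)$ and $k\ge n$, so
$$V_0(z)\le rV_0(z^*)+(r-1)\alpha\bar\alpha/k\le rV_0(z^*)+2(r-1)V_m(z^*).$$
Adding these gives $V(z)\le(4r-3)V(z^*)$. Hence (4) implies (10). $\square$

## D. Proof for Corollary 1

The safety proof uses the mixture structure only through (9), and only in the second case of Lemma 2. With capped levels, that case has $T_0(t)\le z/(1-\alpha')\le1-\eta$. If $F_a(t)>\eta$, then
$$T_m(t)\le(1-\alpha)T_0(t)+\alpha(1-\eta)\le(1-\alpha')T_0(t)+\alpha'(1-\eta).$$
This is (9) for $\alpha'$, so the rule is safe.

For the second claim, let $D_a'=(\alpha D_a+(\alpha'-\alpha)D_0)/\alpha'$. Then $D_m=(1-\alpha')D_0+\alpha'D_a'$ and $F_a'(t)\le\eta-\epsilon'$. The data therefore come from an instance with fraction $\alpha'$ and margin $\epsilon'$ at rate $\beta$. By hypothesis, its value of $z^*$ is at most the cap. Capping increases neither $V(z)$ nor $|\mathcal Z|$, so it preserves (10). $\square$

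## E. Proof for Theorem 3

From here on, an instance and the law of its data share a symbol. Any randomness used by the rule is an extra independent coordinate. For a continuous instance $Q$ with $F_a(t)=\eta$, a safe rule has
$$Q(\tau\ge t)\le\delta. \tag{11}$$
To see this, mix the alien law with a small weight of the uniform law on $[t-1,t]$. The event $\tau\ge t$ is then a failure. Now let the weight tend to zero.

**Lemma 3.** *Let $R$ and $Q$ be product laws whose factors satisfy $dR_i/dQ_i=1+f_i\ge1-\theta$, where $0\le\theta<1$. Put $\chi=\sum_iE_Qf_i^2$. Under $R$, the variable $\ln(dR/dQ)$ has mean at most $\chi/(2(1-\theta))$ and variance at most $\chi$. If $R(A)\ge\frac12$, then*
$$\sqrt{2\ln(1/Q(A))}\le\sqrt{\chi/(1-\theta)}+2 .$$

*Proof.* The moment bounds follow from $E_Qf_i=0$ and the inequalities
$$(1+f)\ln(1+f)-f\le\frac{f^2}{2(1-\theta)},\qquad(1+f)\ln^2(1+f)\le f^2\qquad(f\ge-\theta).$$
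Let $y=\chi/(2(1-\theta))+2\sqrt\chi$. By Chebyshev's inequality, $R(\ln(dR/dQ)>y)\le\frac14$. Hence $Q(A)\ge e^{-y}/4$. The claim follows because $2\ln4<4$. $\square$

Let $P$ be the given instance and let $x=\alpha\epsilon$. Let $A=\{\tau\ge t\}$, where $t=1$ for the two-block instance. An FPR of at most $\beta$ implies $A$, so $P(A)\ge1-\delta'\ge\frac12$.

**Part (a).** Let $Q$ be a two-block instance with alien mass $1-\eta$ in the upper block. By (11) and data processing,
$$\mathrm{KL}(P\|Q)\ge\mathrm{kl}(\tfrac12,\delta)\ge\tfrac12\ln\tfrac1{4\delta}.$$
We make two choices for the nominal mass of the upper block under $Q$, and use $\mathrm{kl}(y,u)\le(y-u)^2/(u(1-u))$.

First take this mass to be $\beta$. Only the mixture law changes. Since $p-x\ge\mu\ge x$, we have $p-x\ge p/2$, and
$$\mathrm{KL}(P\|Q)=n\,\mathrm{kl}(p,p-x)\le2x^2/V_m(z^*).$$

Next take it to be $\beta+x/\bar\alpha=z^*/\bar\alpha$. This is at most $\frac12$, because $z^*=p-\mu\le\bar\alpha/2$. Only the clean law changes, and
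$$\mathrm{KL}(P\|Q)=k\,\mathrm{kl}(\beta,z^*/\bar\alpha)\le x^2/V_0(z^*).$$

Adding the two resulting bounds gives $V(z^*)\ln\frac1{4\delta}\le6x^2$.

**A family of tilts.** The following construction needs only $k\ge n$, $F_a(t)=q$ and $T_0(t)=\beta$. Note that $p=T_m(t)$. Put $H=(t,\infty)$ and
$$W=\frac{p(1-p)}n+\frac{\bar\alpha^2\beta(1-\beta)}k,\qquad\theta=\frac{x}{nW},\qquad\theta_0=\frac{\bar\alpha x}{kW}\le\theta .$$
Suppose that
$$\theta<1\qquad\text{and}\qquad\alpha D_a\ge2\theta D_m\ \text{ on }H. \tag{12}$$
For $s\in[0,1]$, define
$$\frac{dD_m^s}{dD_m}=1-s\theta(\mathbf 1_H-p),\qquad\frac{dD_0^s}{dD_0}=1+s\theta_0(\mathbf 1_H-\beta),\qquad D_a^s=\frac{D_m^s-\bar\alpha D_0^s}{\alpha}.$$
The measure $D_a^s$ has total mass one. Off $H$ it dominates $D_a$. On $H$ we have $\alpha D_a^s\ge\alpha D_a-2\theta D_m\ge0$. So these laws define a continuous instance $P^s$. Also
$$\alpha D_a^s(H)=\alpha(1-q)-s\big[\theta p(1-p)+\bar\alpha\theta_0\beta(1-\beta)\big]=\alpha(1-q)-sx .$$
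By (11), $P^1(A)\le\delta$.

For $s,s'\in[0,1]$, each factor of $dP^s/dP^{s'}$ has the form $(1+s\phi)/(1+s'\phi)$ with $|\phi|\le\theta$. It is therefore at least $1-\theta$. The quantity $\chi$ of Lemma 3 satisfies
$$\chi\le\frac{(s-s')^2}{1-\theta}\big[n\theta^2p(1-p)+k\theta_0^2\beta(1-\beta)\big]=\frac{(s-s')^2}{1-\theta}\cdot\frac{x^2}{W}.$$

**Part (b).** We have $\theta\le x/(p(1-p))\le2\alpha\epsilon/p\le4\epsilon<1$. Thus $D_a\ge(4\epsilon/p)D_m$ on $H$ implies (12). The two-block instance satisfies this hypothesis, because $1-q\ge\frac12+\epsilon\ge4\epsilon$.

By continuity, some $s\in[0,1]$ has $P^s(A)=\frac12$. Apply Lemma 3 with $R=P^s$, first to $P^1$ and $A$, and then to $P^0$ and $A^c$. Adding the results gives
$$\sqrt{2\ln(1/\delta)}+\sqrt{2\ln(1/\delta')}\le\frac{x}{(1-\theta)\sqrt W}+4 .$$
Since $g$ has slope at most 1, $V(z^*)\le W+\bar\alpha x/k\le(1+\theta)W$. The result follows from $(1-\theta)/\sqrt{1+\theta}\ge1-\frac32\theta\ge1-6\epsilon$. $\square$

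## F. Proof for Theorem 4

All $o(1)$ terms refer to $\alpha\to0$ and are uniform in $\delta$, $n$, the rule, and the index $j$. Put
$$\ell=\ln(e/\alpha),\quad J=\left\lfloor\frac{\gamma\ln(1/\alpha)}{2\ln\ell}\right\rfloor,\quad w_j=\alpha\ell^j,\quad x_j=2\sqrt{\frac{(1-\gamma/2)w_j\Lambda}{n}}\qquad(1\le j\le J).$$
Then $\ln(J/\delta)=(1+o(1))\Lambda$ and $w_J\le\alpha^{1-\gamma/2}$. The assumption on $n$ gives
$$x_j/w_j\le2\alpha^{\gamma/2},\qquad\epsilon_j:=x_j/\alpha\le2\alpha^{\gamma/4}=o(1/J).$$

**The instances.** Take consecutive unit intervals
$$B_1,\dots,B_J,\ C,\ I_J,\dots,I_1,\ H$$
in increasing order of score. All laws are uniform within each interval. The instance $Q$ has these masses:

| | $B_j$ | $C$ | $I_j$ | $H$ |
|---|---|---|---|---|
| nominal | $1/(2J)$ | $\frac12-\sum_jw_j$ | $w_j$ | $0$ |
| alien | $\eta/J$ | $0$ | $0$ | $1-\eta$ |

Obtain $P_j$ from $Q$ by moving alien mass $\epsilon_j$ from $B_j$ to $I_j$, and nominal mass $x_j/2$ from $I_j$ to $B_j$. Both moves are possible for small $\alpha$.

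The left endpoint of $I_j$ shows that $P_j$ has margin $\epsilon_j$ at rate
$$\beta_j=\sum_{i\le j}w_i-x_j/2=(1+o(1))w_j\le\sqrt\alpha .$$
Since $\alpha=o(w_j)$, we have $V(z^*)=(2+o(1))w_j/n$. Therefore, for small $\alpha$,
$$\alpha^2\epsilon_j^2/V(z^*)=(2-\gamma+o(1))\Lambda\ge2(1-\gamma)\Lambda .$$

Let $A$ be the event that $\tau$ is at least the left endpoint of $C$. By (11), $Q(A)\le\delta$. Under $P_j$, an FPR below $\frac13$ implies $A$, because $C$ has nominal mass $\frac12-o(1)$. It remains to find $j$ with $P_j(A)\le\delta+o(1)$.

**The likelihood ratios.** Let $L_j=dP_j/dQ$. Each factor of $L_j$ has the form $1+f_j$, where $f_j$ has mean zero under $Q$, vanishes off $B_j\cup I_j$, and is uniformly $o(1)$. These supports are disjoint for different $j$. Hence
$$E_Q[L_iL_j]=1\qquad(i\ne j). \tag{13}$$

The clean law changes by $x_j/2$ on each of $B_j$ and $I_j$, and the mixture law changes by $(1+\alpha)x_j/2$. Under both laws of $Q$, the interval $I_j$ has mass $(1+o(1))w_j$. The interval $B_j$ has mass at least $\bar\alpha/(2J)$, and $Jw_j=o(1)$. The quantity in Lemma 3 is thus
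$$\chi=(1+o(1))\frac{nx_j^2}{2w_j}=(2-\gamma+o(1))\Lambda .$$
Let $M=e^{(1-\gamma/4)\Lambda}$. Since $\Lambda\to\infty$, Lemma 3 and Chebyshev's inequality give $P_j(L_j>M)=o(1)$.

**The second moment.** Put $\bar L=J^{-1}\sum_jL_j\mathbf 1\{L_j\le M\}$. Then $1-o(1)\le E_Q\bar L\le1$. By (13), $E_Q\bar L^2\le1+M/J$. So $\mathrm{Var}_Q\bar L\le M/J+o(1)$. The Cauchy–Schwarz inequality gives
$$\frac1J\sum_jP_j(A)\le E_Q[\mathbf 1_A\bar L]+o(1)\le\delta+\sqrt{\delta M/J+o(1)}+o(1).$$
Finally, $\delta M/J=e^{-(\gamma/4+o(1))\Lambda}\to0$. Some $j$ therefore has $P_j(A)\le\delta+o(1)$. $\square$

## G. Proof for Theorem 5

**Safety.** For an arbitrary instance, let $t^\circ=\inf\{t:F_a(t)>\eta\}$ and $u=T_0(t^\circ)$. A threshold misses more than a fraction $\eta$ of the aliens exactly when it exceeds $t^\circ$. Algorithm 3 can do so only if $\hat\tau>t^\circ$ or $t^\circ$ passes.

The first event has probability at most $\gamma\delta/2$ by Theorem 2. If $t^\circ$ passes, then $|\hat T_0(t^\circ)-u|>h$ or $\hat\Delta(t^\circ)>\kappa(u)$. The former has probability at most $\gamma\delta/2$ by Hoeffding's inequality. Since $F_a(t^\circ)\ge\eta$, the variable $\hat\Delta(t^\circ)$ is stochastically dominated by $\Delta_u$. The latter therefore has probability at most $(1-\gamma)\delta$. The three bounds sum to $\delta$.

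**Attainment.** Note that $t_\epsilon\uparrow t_0$, and put $\nu=-\Phi^{-1}((1-\gamma)\delta)$. For $k=n$, the variable $\Delta_u$ is an average of $n$ bounded, centered, i.i.d. terms with variance $v(u)$. This variance is bounded away from zero, because $\mu\le\mu+\bar\alpha u\le1-\alpha\eta$. By the Berry–Esseen theorem, $\sqrt n\,\kappa(u)\to\nu\sqrt{v(u)}$ uniformly in $u$. Since $h\to0$ and $\hat T_0\to T_0$ uniformly, $\sqrt n$ times the cutoff in step 3 tends to $\nu\sqrt{v(T_0(t))}$ in probability, uniformly in $t$.

By Donsker's theorem, $\sqrt n\,[\hat\Delta(t)-\alpha(\eta-F_a(t))]$ converges weakly to a centered Gaussian process $\xi$. Its paths are bounded and continuous, and $\xi(t_0)$ has variance $v_0$.

Fix $\omega>0$. Since $F_a(t_0-\omega)<\eta$, all $t\le t_0-\omega$ pass with probability tending to one. For $t\in[t_0-\omega,t_\epsilon]$, the mean of $\hat\Delta(t)$ is at least $\alpha\epsilon$. Hence
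$$\liminf P(\text{all }t\le t_\epsilon\text{ pass})\ge P\Big(\rho\sqrt{v_0}+\inf_{t\in[t_0-\omega,t_0]}\big[\xi(t)-\nu\sqrt{v(T_0(t))}\big]>0\Big).$$
As $\omega\to0$, the right side tends to $\Phi(\rho-\nu)$. When all $t\le t_\epsilon$ pass, the output is at least $t_\epsilon$, so its FPR is at most $T_0(t_\epsilon)$.

**Converse.** For large $n$ we have $t_\epsilon>t_1$, so an FPR of at most $T_0(t_\epsilon)$ implies $A=\{\tau\ge t_\epsilon\}$. Use the tilts of Appendix E at $t=t_\epsilon$. Here $nW\to v_0$ and $\theta=O(n^{-1/2})$. Thus (12) holds for large $n$, and $P^1(A)\le\delta$.

The likelihood ratio $dP^1/dP$ is a product of $2n$ independent factors $1+f_i$. These satisfy $E_Pf_i=0$, $|f_i|\le\theta$, and $\sum_iE_Pf_i^2=(\alpha\epsilon)^2/W\to\rho^2$. A Taylor expansion and the Lindeberg theorem show that its logarithm tends in law to $N(-\rho^2/2,\rho^2)$ under $P$ and to $N(\rho^2/2,\rho^2)$ under $P^1$. The Neyman–Pearson lemma now gives $\limsup P(A)\le\Phi(\rho+\Phi^{-1}(\delta))$. $\square$
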